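\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts, amssymb, amsmath}
\usepackage[a4paper, margin=2cm]{geometry}

\begin{document}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\E}{{\sf E}}
\newcommand{\Pb}{{\sf P}}

\title{When is the Poisson sample size ideal?\\ Convergence rates for max-compound Cox processes\\ under a power expansion of the tail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small

{\bf Abstract:} We consider maxima of samples whose size is a Cox process with cumulative intensity asymptotically equal to $t$. The observations have a continuous distribution whose tail admits an asymptotic expansion in powers of a generalized Pareto tail. We determine exactly when the Poisson process gives the best exponent in the rate of uniform convergence to the extreme value law. Apart from one boundary case, we also find the best exponent over all such Cox processes, by matching lower bounds with constructions. It can equal the Poisson exponent, be larger but finite, or be infinite.

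}

\section{Introduction}

Let $M(t)$ be the largest of $N(t)$ independent observations from a distribution attracted to an extreme value law $H_\tau$. Here $N(t)$ is a Cox process with cumulative intensity $\Lambda(t)$, independent of the observations. If $\Lambda(t)/t\to1$ in probability, then the linearly normalized $M(t)$ converges to $H_\tau$, as it does for a non-random sample size. This is a special case of the transfer theorems in \cite{BN, Galambos, ST, KSG1}.

Korolev, Sokolov and Gorshenin \cite{KSG3} estimated the rate of this convergence. Their general bound (Theorem 8) adds an error caused by the tail of the observations to an error caused by $\Lambda(t)$. The second error vanishes for the Poisson process. After comparing their bounds with the classical one, they suggested (Remark 1) that the Poisson sample size may be an ideal model for extremes.

The two errors can, however, cancel. We therefore ask whether any Cox process with $\Lambda(t)/t\to1$ converges to $H_\tau$ faster than the Poisson process does, and by how much.

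For non-random sample sizes, exact rates are known from the work of Smith \cite{Smith} and of de Haan and Resnick \cite{HR}. Rootz\'en \cite{Rootzen} found how fast the convergence can be when the parent distribution is free to vary. Faster approximations can be obtained by replacing $H_\tau$ with accompanying laws \cite{PS}. The model $\Lambda(t)=t\Lambda$ with a fixed random factor $\Lambda$ was recently studied in \cite{Mangin}, and a second-order expansion for it was given in \cite{Buhai}. All these rates are computed for a given law of the sample size. We know of no published work that optimizes the rate over this law.

For the tails considered here, the Poisson rate is exactly $t^{-\beta}$, where $\beta$ is the exponent of the first correction to the generalized Pareto tail. The best exponent over Cox processes changes its form at $\tau=-1/(1+\beta)$, $0$, $\beta$ and $1$, among other points. Two examples show the range of behavior.
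\begin{itemize}
\item Let $1-F(x)=1/(1+x^\gamma)$, the Pareto law of Example 1 in \cite{KSG3}. For $\gamma<1$, no Cox process with $\Lambda(t)/t\to1$ improves the Poisson order $1/t$. For $\gamma>1$, one such process gives convergence faster than every power of $t$.
\item Let $1-F(x)=(1+\sqrt x)^{-4}$. The Poisson exponent is $1/4$, and the best exponent is $3/2$.
\end{itemize}
The gain needs asymptotically no extra observations, since all our processes have $\E N(t)\sim t$.

The mechanism is as follows. For $|\tau|<1$, a small fluctuation of $\Lambda(t)$ of stable type with index $1+\tau$ acts on the maximum almost like a change of the normalizing constants. (For the Gumbel law this is the well-known invariance of its type under positive stable mixing; see \cite{Hougaard, FNR}.) The L\'evy measure of this fluctuation leaves room for a signed perturbation that cancels the error of the tail.

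Section 2 gives the definitions and the main theorem. Section 3 proves the lower bounds. Section 4 constructs the processes that match them and ends with examples and remarks.

\section{The best exponent of convergence for max-compound Cox processes}

Let $X_1,X_2,\ldots$ be independent random variables with a common continuous distribution function (d.f.) $F$. As in \cite{KSG3}, a {\it leading process} $\Lambda(t)$, $t\ge0$, has finite, nondecreasing, right-continuous paths and $\Lambda(0)=0$. Put $N(t)=N_1(\Lambda(t))$, where $N_1$ is a standard Poisson process, and $N_1$, $\Lambda$ and $(X_i)$ are independent. The {\it max-compound Cox process} is $M(t)=\max_{i\le N(t)}X_i$, with $\max\emptyset=-\infty$. Conditioning on $\Lambda(t)$ gives
$$
\Pb\big(M(t)<x\big)=\E\exp\{-\Lambda(t)(1-F(x))\}.\eqno(1)
$$

Fix $\tau\in\mathbb R$ and write $H_\tau(x)=e^{-w(x)}$. Here $w(x)=(1+\tau x)_+^{-1/\tau}$ for $\tau\ne0$, and $w(x)=e^{-x}$ for $\tau=0$. Let $x^*$ be the right endpoint of $H_\tau$.

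{\it Throughout the paper} we assume that, after an affine change of the observations, $F$ has right endpoint $x^*$ and admits the asymptotic expansion
$$
1-F(x)\sim w+\sum_{j\ge1}c_jw^{1+\beta_j},\qquad w=w(x),\quad x\uparrow x^*.\eqno(2)
$$
Here $c_j\ne0$ and $0<\beta_1<\beta_2<\ldots$, and either the sum is finite or $\beta_j\to\infty$. Relation (2) means that, for every $m$, the terms with exponents less than $m$ approximate $1-F$ to within $O(w^m)$. We write $\beta=\beta_1$ and $c=c_1$, and we assume that $\beta\ne\tau$.

The last assumption is a normalization, because an affine change removes a term $w^{1+\tau}$; see (4) below. If no correction term remains, the Poisson process already gives convergence faster than every power, by Lemma 2.

\smallskip

{\sc Definition 1.} A leading process is {\it admissible} if $\Lambda(t)/t\to1$ in probability. For functions $a(t)$ and $b(t)>0$, put
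$$
\Delta(t)=\sup_x\big|\Pb\big(M(t)<a(t)+b(t)x\big)-H_\tau(x)\big|.
$$
The {\it best exponent} $\kappa=\kappa(F)$ is the supremum of all $k$ such that $\Delta(t)=O(t^{-k})$ for some admissible $\Lambda$ and some $a(t)$, $b(t)$.

\smallskip

If some $\beta_j$ is not an integer, let $\beta_*$ be the least such $\beta_j$ and let $c_*$ be its coefficient.

\smallskip

{\sc Theorem 1.} {\it Let $F$ be continuous and satisfy $(2)$ with $\beta\ne\tau$.

{\rm (a)} If $c>0$ and $\beta<1$, or if $0\le\tau<\min\{\beta,1\}$, then $\kappa=\infty$.

{\rm (b)} If $c<0$ or $\beta>1$, then
$$
\kappa=\begin{cases}
\beta, & \text{if $\tau\le-\frac1{1+\beta}$ or $\tau>1$,}\vspace{2mm}\\
\dfrac{\min\{\beta,1+\tau\}}{|\tau|}, & \text{if $-\frac1{1+\beta}<\tau<0$,}\vspace{2mm}\\
\dfrac{\beta(1+\tau)}{\tau-\beta}, & \text{if $\beta<\tau<1$.}
\end{cases}
$$

{\rm (c)} Let $\tau=1$. If $\beta_*$ exists and $c_*\sin\pi\beta_*<0$, then $\kappa=\beta_*$. Otherwise $\kappa=\infty$.

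{\rm (d)} In the only remaining case, $\beta=1$, $c>0$, $\tau\notin[0,1]$, we have $\kappa>1$.}

\smallskip

We do not determine $\kappa$ in case (d). Since the Poisson exponent is $\beta$ (Lemma 3), the inequality in (d) still suffices for a complete answer to the question in the title.

\smallskip

{\sc Corollary 1.} {\it Under the conditions of Theorem $1$, the Poisson process has the best exponent if and only if one of the following holds:
\begin{itemize}
\item $\tau\notin\big(-\frac1{1+\beta},1\big]$, and $c<0$ or $\beta>1$;
\item $\tau=1$ and $c\sin\pi\beta<0$.
\end{itemize}}

We now prepare the proofs. Put $u=1-F(x)$. Successive substitution in (2) gives the reversed expansion
$$
w(x)\sim u-cu^{1+\beta}+\sum_jc_j'u^{1+\beta_j'},\qquad \beta'_j>\beta,\eqno(3)
$$
where the $\beta_j'$ are finite sums of the $\beta_i$. If $\beta_*$ exists, the first non-integer power in (3) is $-c_*u^{1+\beta_*}$. Otherwise (3) has only integer powers. For small $u>0$, choose $x_u$ with $1-F(x_u)=u$ and put $\varphi(u)=w(x_u)$.

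It is convenient to replace $(a,b)$ by new parameters $(\theta,B)$. For $\tau\ne0$, let $\theta=b^{1/\tau}$ and $B=(b-1-\tau a)/b$. For $\tau=0$, let $\theta=e^a$ and $B=1-1/b$. Every pair $\theta>0$, $B<1$ arises in this way. For $1+\tau x>0$, direct computation gives
$$
H_\tau\Big(\frac{x-a}b\Big)=\exp\{-T_B(\theta w(x))\},\qquad
T_B(v)=\begin{cases}v(1+Bv^{\tau})_+^{-1/\tau},&\tau\ne0,\\ v^{1-B},&\tau=0.\end{cases}\eqno(4)
$$
By (1) and (4), for all small $v>0$,
$$
\big|\E e^{-v\Lambda(t)}-\exp\{-T_B(\theta\varphi(v))\}\big|\le\Delta(t).\eqno(5)
$$
Put $\omega(u)=u^{1+\tau}/\tau$ for $\tau\ne0$, and $\omega(u)=u\log u$ for $\tau=0$.

\smallskip

{\sc Lemma 1.} {\it Let $\Lambda$ be admissible, and let $t\to\infty$ through a set on which $\Delta(t)\to0$. Then $\theta/t\to1$ and $B\to0$. With $Y_t=\Lambda(t)/\theta-1$ and $A=\theta^{-\beta}$, for each fixed $u>0$,
$$
\E e^{-uY_t}-1=cAu^{1+\beta}+B\omega(u)+o(A+|B|)+O(\Delta(t)).\eqno(6)
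$$
If $\tau<0$, then also, for large $t$ in this set,}
$$
\Delta(t)\ge\tfrac13|B|^{1/|\tau|}.\eqno(7)
$$

{\sc Proof}. Taking $v=u/t$ in (5) gives $T_B(\theta\varphi(u/t))\to u$. For $\tau\ne0$ this means that
$$
(\theta/t)^{-\tau}\big(t\varphi(u/t)\big)^{-\tau}+B\to u^{-\tau}.
$$
Since $t\varphi(u/t)\to u$, subtracting the relations for $u=1$ and $u=2$ gives $\theta/t\to1$, and then $B\to0$. For $\tau=0$, take logarithms and subtract in the same way.

Now take $v=u/\theta$ in (5). We have $\theta\varphi(u/\theta)=u-cAu^{1+\beta}+o(A)$. Also $T_B(v)=v-B\omega(v)+O(B^2)$ locally uniformly in $v>0$. This gives (6).

Let $\tau<0$ and $v=|B|^{1/|\tau|}$, so that $v\to0$. If $B>0$, let $x\uparrow x^*$. Then (1) tends to $1$ and (4) tends to $e^{-v}$, so $\Delta(t)\ge1-e^{-v}$. If $B<0$, choose $x$ with $\theta w(x)=v$. Then (4) equals $1$, while $\Lambda(t)(1-F(x))\ge v/2$ with probability tending to one. Hence $\Delta(t)\ge(1-o(1))(1-e^{-v/2})$. The lemma is proved.

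\smallskip

{\sc Lemma 2.} {\it Let $\Lambda$ be a subordinator with $\E e^{-u\Lambda(t)}=e^{-t\psi(u)}$. Let $W=w$; for $\tau=1$ we also allow $W=w/(1+Kw)$ with $K>0$. Suppose that $\psi(1-F(x))=W(x)+O(w^{1+k})$ as $x\uparrow x^*$, for some $k>0$. Then $\E\Lambda(t)=t$, $\Lambda(t)/t\to1$ a.s., and $\Delta(t)=O(t^{-k})$ for suitable $a(t)$, $b(t)$.}

\smallskip

{\sc Proof}. The assumption gives $\psi'(0)=1$, and the first two claims follow. Take $\theta=t$, and $B=0$ or $B=K/t$ respectively. Then (4) equals $e^{-tW(x)}$. For $w(x)$ below a small constant, the d.f.'s (1) and (4) differ by at most $Ctw^{1+k}e^{-tw/2}=O(t^{-k})$. For smaller $x$, both are exponentially small by monotonicity. The lemma is proved.

\smallskip

The next statement is the Poisson form of the classical exact rate \cite{Smith, HR}.

\smallskip

{\sc Lemma 3.} {\it Let $\Lambda(t)\equiv t$. Then $\Delta(t)=O(t^{-\beta})$ for suitable $a(t)$, $b(t)$, and $\liminf t^\beta\Delta(t)>0$ for all $a(t)$, $b(t)$.}

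\smallskip

{\sc Proof}. The first claim is Lemma 2 with $\psi(u)=u$. Suppose that $\Delta(t)=o(t^{-\beta})$ along a sequence. The number $Y_t$ is non-random and tends to zero. Divide (6) by $A+|B|+|Y_t|$ and pass to a subsequence. The limit is a nontrivial linear relation between $u$, $u^{1+\beta}$ and $\omega(u)$. No such relation exists, since $\beta\ne\tau$. The lemma is proved.

\section{Lower bounds for the rate of convergence of max-compound Cox processes}

We first restrict the functions that can appear as limits in (6). We use the extended continuity theorem \cite[XIII.1, Theorem 2a]{Feller}. It states that if the Laplace transforms of measures on $[0,\infty)$ converge to a finite function on $(0,\infty)$, then the measures converge vaguely to a measure with that transform. By a shift, the same holds on $[-1,\infty)$.

\smallskip

{\sc Lemma 4.} {\it Let $Y_n\ge-1$ be random variables and let $s_n>0$. Suppose that $(\E e^{-uY_n}-1)/s_n\to f(u)$ for all $u>0$, where $f$ is a finite linear combination of real powers of $u$. Then $f''$ is nonnegative and nonincreasing. If $f(u)=-Cu^p$ with $C>0$ and $0<p<1$, then}
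$$
\Pb(Y_n>y)/s_n\to Cy^{-p}/\Gamma(1-p),\qquad y>0.
$$

{\sc Proof}. For $h>0$, consider the measures $s_n^{-1}(1-e^{-hy})^2\,\Pb(Y_n\in dy)$. Their Laplace transforms converge to $f(u)-2f(u+h)+f(u+2h)$. Hence they converge vaguely to a measure $\mu_h$ with this transform. The transform grows at most polynomially as $u\to\infty$, so $\mu_h([-1,0))=0$. It is therefore nonnegative and nonincreasing in $u$. Dividing by $h^2$ and letting $h\to0$ proves the first claim.

Next, $u^p=\int(1-e^{-uy})\nu(dy)$, where $\nu((y,\infty))=y^{-p}/\Gamma(1-p)$. If $f=-Cu^p$, uniqueness of Laplace transforms gives $\mu_1(dy)=C(1-e^{-y})^2\nu(dy)$. Thus $\Pb(y<Y_n\le K)/s_n\to C\nu((y,K])$ for $0<y<K$. Finally,
$$
(1-e^{-1})^2\,\frac{\Pb(Y_n>K)}{s_n}\le\frac{\E(1-e^{-Y_n/K})^2}{s_n}\to f(2/K)-2f(1/K)=C(2-2^p)K^{-p}.
$$
Let $K\to\infty$. The lemma is proved.

\smallskip

{\sc Theorem 2.} {\it Let $F$ satisfy the conditions of Theorem $1$. Let $\Lambda$ be admissible, and let $a(t)$ and $b(t)>0$ be arbitrary.

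{\rm (i)} If $c<0$ or $\beta>1$, and $\tau\notin(-1,1]$, then $\liminf t^\beta\Delta(t)>0$.

{\rm (ii)} If $c<0$ or $\beta>1$, and $-1<\tau<0$, then either $\limsup t^\beta\Delta(t)>0$ or
$$
\Delta(t)\ge t^{-\min\{\beta,1+\tau\}/|\tau|-o(1)}.
$$

{\rm (iii)} If $c<0$ and $\beta<\tau<1$, then $\liminf t^{\beta(1+\tau)/(\tau-\beta)}\Delta(t)>0$.

{\rm (iv)} If $\tau=1$, $\beta_*$ exists and $c_*\sin\pi\beta_*<0$, then $\liminf t^{k}\Delta(t)>0$ for every $k>\beta_*$.}

\smallskip

{\sc Proof}. For (i) and (ii), consider a sequence along which $\Delta(t)=o(t^{-\beta})$, and put $s=A+|B|$. Along a subsequence, $A/s\to a_0\ge0$ and $B/s\to b_0$, where $a_0+|b_0|=1$. By (6) and Lemma 4, the function
$$
a_0c\beta(1+\beta)u^{\beta-1}+b_0(1+\tau)u^{\tau-1}\eqno(8)
$$
is nonnegative and nonincreasing. The value $b_0=0$ is impossible. Indeed, (8) would then be negative if $c<0$, and strictly increasing if $c>0$ and $\beta>1$.

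(i) Let $\tau>1$. The function (8) is bounded as $u\to\infty$, and $\beta\ne\tau$, so $b_0=0$. Let $\tau\le-1$. Then (7) gives $|B|\le(3\Delta(t))^{|\tau|}=o(A)$, and again $b_0=0$. Hence no such sequence exists.

(ii) Suppose that $\Delta(t)=o(t^{-\beta})$ as $t\to\infty$, and put $p=1+\tau\in(0,1)$. If $a_0>0$, the first term of (8) dominates as $u\to\infty$. Then (8) is eventually negative or unbounded, which is impossible. So $a_0=0$ and $b_0=1$ for every subsequential limit, that is,
$$
t^\beta B(t)\to+\infty.\eqno(9)
$$
By (6), Lemma 4 applies along every sequence with $s=B$ and $f(u)=-u^p/|\tau|$. Hence $\Pb(Y_t>y)\sim C_1B(t)y^{-p}$ with $C_1>0$. By monotonicity in $y$, this holds locally uniformly in $y>0$.

Now we use the fact that $\Lambda(t)\le\Lambda(2t)$. For $K>2$,
$$
C_1B(t)(K-1)^{-p}\sim\Pb(\Lambda(t)>Kt)\le\Pb(\Lambda(2t)>Kt)\sim C_1B(2t)(K/2-1)^{-p}.
$$
Letting $t\to\infty$ and then $K\to\infty$ gives $\liminf B(2t)/B(t)\ge2^{-p}$. By (9), $B$ is bounded away from zero on $[t_0,2t_0]$ for every large $t_0$. Iteration therefore gives $B(t)\ge t^{-p-o(1)}$. Together with (9) and (7), this proves (ii).

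(iii), (iv) It suffices to consider sequences along which $\Delta(t)\to0$, so that $\theta\sim t$ and $B\to0$. In case (iii) we have $\beta_*=\beta$ and $c_*=c$. Thus $c_*\sin\pi\beta_*<0$ in both cases. By (3),
$$
\varphi(v)=Q(v)-c_*v^{1+\beta_*}(1+o(1)),
$$
where $Q(v)=v+O(v^2)$ is a polynomial. In case (iii), $Q(v)=v$. Put
$$
L(u)=\E e^{-u\Lambda(t)/\theta},\qquad S(u)=\exp\{-T_B(\theta Q(u/\theta))\}.
$$
The derivative of $\exp\{-T_B(v)\}$ tends to $-1$ as $v\to0$, uniformly in $|B|\le1$. So (5) gives, as $u\to0$ and $t\to\infty$,
$$
\big|L(u)-S(u)-c_*\theta^{-\beta_*}u^{1+\beta_*}(1+o(1))\big|\le\Delta(t).
$$

Fix an integer $n>1+\beta_*$. For $h>0$, define
$$
\nabla f=\sum_{i=0}^n(-1)^i\binom ni f\big((i+1)h\big).
$$
With $Z=\Lambda(t)/\theta$, we have $\nabla L=\E e^{-hZ}(1-e^{-hZ})^n\ge0$. Further,
$$
(-1)^n\frac{d^n}{du^n}u^{1+\beta_*}=\frac{\Gamma(n-1-\beta_*)}{\Gamma(-1-\beta_*)}\,u^{1+\beta_*-n},
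$$
and $\Gamma(-1-\beta_*)$ has the sign of $\sin\pi\beta_*$. Hence $\nabla(c_*u^{1+\beta_*})=-C_nh^{1+\beta_*}$ with $C_n>0$. For any $h=h(t)\to0$, we obtain
$$
2^n\Delta(t)\ge(C_n+o(1))\,\theta^{-\beta_*}h^{1+\beta_*}-|\nabla S|.\eqno(10)
$$

In case (iii), take $n=2$. Since $S(u)=1-u+O(u^{1+\tau})$, we have $\nabla S=O(h^{1+\tau})$. Choose $h=\varepsilon\theta^{-\beta/(\tau-\beta)}$ with a small fixed $\varepsilon>0$. The right-hand side of (10) is then at least a positive multiple of $\theta^{-\beta(1+\tau)/(\tau-\beta)}$.

In case (iv), $T_B(v)=v/(1+Bv)$. Each derivative of $S$ is bounded near zero, uniformly in $|B|\le1$ and $\theta\ge1$. Hence $\nabla S=O(h^n)$. Given $\varepsilon>0$, take $h=t^{-\varepsilon}$ and $n>1+\beta_*+\beta_*/\varepsilon$. The right-hand side of (10) is then at least a positive multiple of $t^{-\beta_*-\varepsilon(1+\beta_*)}$. The theorem is proved.

\section{Construction of leading processes with rapid convergence}

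By (1) and (4), we want the Laplace exponent of $\Lambda(t)/\theta$ to be close to $T_B(\theta\varphi(u/\theta))$. Integer powers of $u$ will be corrected by moment matching.

\smallskip

{\sc Lemma 5.} {\it For every integer $\ell\ge1$ there are functions $\chi_1,\ldots,\chi_\ell$ vanishing outside $[1,2]$, and a constant $C_\ell$, such that $\sum_n|\chi_n|\le C_\ell$ and}
$$
\sum_{n=1}^\ell\Big|\int(1-e^{-vs})\chi_n(s)\,ds-v^n\Big|\le C_\ell v^{\ell+1},\qquad v\ge0.
$$

{\sc Proof}. The functions $s,\ldots,s^\ell$ are linearly independent on $[1,2]$. So there are polynomials $\chi_n$ on this interval for which $\int_1^2s^i\chi_n(s)\,ds$ equals $(-1)^{n+1}n!$ if $i=n$, and equals $0$ for all other $1\le i\le\ell$. Apply Taylor's formula to $1-e^{-vs}$. The lemma is proved.

\smallskip

The next lemma is the main construction. Its first step is a truncated form of the classical Stieltjes representation of complete Bernstein functions \cite[Chapter 6]{SSV}. Complex arguments lie on the Riemann surface of the logarithm.

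\smallskip

{\sc Lemma 6.} {\it Let $0<\alpha<p<2$, $0<\delta<\alpha/4$ and $R_t=t^\delta$. Let $r_t\downarrow0$ satisfy $r_t\ge e^{-\log^2t}$ for large $t$ and $t^{-\alpha}r_t^{p-1}=O(t^{-\delta})$. For large $t$, let $G_t$ be holomorphic near
$$
D_t=\{z:\ r_t\le|z|\le R_t,\ |\arg z|\le\pi\}
$$
and real on the positive axis. Suppose that, uniformly in $z\in D_t$ and $r_t\le y\le R_t$,
$$
|G_t(z)|\le t^{-\alpha+o(1)}|z|^p,\qquad
{\rm Im}\,G_t(ye^{i\pi})=C_0t^{-\alpha}y^p\big(1+O(t^{-\delta})\big),\eqno(11)
$$
where $C_0>0$. Then there are a leading process $\Lambda$ and a function $\theta=\theta(t)\sim t$ with the following properties. We have $\Lambda(t)/t\to1$ a.s. and $\E\Lambda(t)\sim t$. For every $m$, uniformly in $0\le u\le\log^2\theta$,}
$$
\E e^{-u\Lambda(t)/\theta}=\exp\{-u-G_\theta(u){\bf 1}(u\ge2r_\theta)\}+O\big(\theta^{-\alpha+o(1)}r_\theta^p+\theta^{-m}\big).\eqno(12)
$$

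{\sc Proof}. We take $t$ large and omit it from the notation where possible. Write the first bound in (11) as $|G(z)|\le K|z|^p$, where $K=t^{-\alpha+o(1)}$. Note that $KR^p=O(t^{-\delta})$.

{\it Step 1: a L\'evy density.} Put $j(y)=\pi^{-1}{\rm Im}\,G(ye^{i\pi})>0$, and
$$
g(s)=\int_r^Rj(y)e^{-ys}dy,\qquad
J(u)=\int_0^\infty(1-e^{-us})g(s)\,ds=\int_r^R\frac{u\,j(y)}{y(y+u)}\,dy.
$$
By Cauchy's formula, for $r<u<R$,
$$
G(u)=\frac1{2\pi i}\oint_{\partial D_t}\frac{uG(z)}{z(z-u)}\,dz.
$$
The two sides of the slit contribute $J(u)$. The outer circle contributes a power series $P(u)=\sum_{n\ge1}q_nu^n$ with real coefficients satisfying $|q_n|\le KR^{p-n}$. The inner circle contributes at most $Kr^pu/(u-r)$ in absolute value. We claim that
$$
J(u)+P(u)=G(u){\bf 1}(u\ge2r)+O(Kr^p),\qquad 0\le u<R.\eqno(13)
$$
For $u\ge2r$ this has just been shown. For $u\le4r$ we have $P(u)-q_1u=O(KR^{p-2}r^2)=O(Kr^p)$. So the concave function $J(u)+q_1u$ vanishes at $0$ and is $O(Kr^p)$ at $2r$ and at $4r$. By concavity it is $O(Kr^p)$ on all of $[0,2r]$. This proves (13).

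We also record that
$$
q_1=O(t^{-\delta}),\qquad \int g(s)\,ds=\int_r^R\frac{j(y)}y\,dy=O(t^{-\delta}),\qquad
\int sg(s)\,ds=\int_r^R\frac{j(y)}{y^2}\,dy\to0.\eqno(14)
$$
The last relation holds because the integral is $O\big(t^{-\alpha}(r^{p-1}+R^{p-1})\log(R/r)\big)$.

{\it Step 2: the analytic part.} Let $\ell=\ell(t)\to\infty$ so slowly that $C_\ell\le\log t$. Put $\rho=\sqrt R$ and
$$
\tilde g(s)=\sum_{n=2}^\ell q_n\rho^{n+1}\chi_n(\rho s).
$$
For $n\ge2$ we have $|q_n|\rho^n\le K\rho^{2p-n}\le K\rho^{2p-2}$. Hence $|\tilde g|\le K\rho^{2p-1}\log t$. The function $\tilde g$ vanishes outside $[1/\rho,2/\rho]$, and on that interval
$$
g(s)\ge e^{-2}\int_{\rho/2}^\rho j(y)\,dy\ge C't^{-\alpha}\rho^{p+1},\qquad C'>0.
$$
Since $p<2$, it follows that $|\tilde g|\le g$ everywhere.

By Lemma 5 and the bound on $q_n$, for $u\le\log^2t$,
$$
P(u)-q_1u-\int(1-e^{-us})\tilde g(s)\,ds=O\big((u/\rho)^{\ell+1}\log t\big).
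$$
The right-hand side is $O(t^{-m})$ for every $m$.

Put $d_t=t(1+q_1)$ and $n_t(s)=t^{-1}(g+\tilde g)(s/t)\ge0$. Let $Z_t$ be the sum of $d_t$ and a compound Poisson variable with L\'evy density $n_t$. By (13), for $0\le u\le\log^2t$,
$$
-\log\E e^{-uZ_t/t}=u+G_t(u){\bf 1}(u\ge2r)+O(Kr^p+t^{-m}).\eqno(15)
$$
By (14), $d_t=t+O(t^{1-\delta})$, $\Pb(Z_t\ne d_t)=O(t^{-\delta})$ and $\E Z_t\sim t$.

{\it Step 3: nondecreasing paths.} Take one Poisson point process of unit intensity on $(0,\infty)^2$. Realize each $Z_t$ as $d_t$ plus the sum of $s$ over the points $(s,h)$ with $h<n_t(s)$.

Put $t_i=e^{\sqrt i}$, and consider $t=t_i$ and $t'=t_{i+1}$. Then $t'/t-1\sim1/(2\log t)$, so $d_{t'}-d_t\ge t/(3\log t)$. We have
$$
t^{-1}g_t(s/t)=\int_{r_t/t}^{R_t/t}j_t(ty)e^{-ys}dy,\qquad
j_t(ty)=\frac{C_0}\pi\,t^{p-\alpha}y^p\big(1+O(t^{-\delta})\big).
$$
Both limits of integration decrease in $t$. Since $\alpha<p$, we have $j_{t'}(t'y)\ge j_t(ty)$ for $r_t/t\le y\le R_{t'}/t'$. Therefore
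$$
(n_t-n_{t'})_+(s)\le\int_{R_{t'}/t'}^{R_t/t}j_t(ty)e^{-ys}dy+\frac{|\tilde g_t(s/t)|}t+\frac{|\tilde g_{t'}(s/t')|}{t'}.
$$
Let $\lambda=t^{\delta/2-1}$. In the first term on the right, $y\ge2\lambda$. The other two terms vanish for $s>4/\lambda$. By (14), each of the three has integral $O(t^{-\delta})$ in $s$. Hence $\int e^{\lambda s}(n_t-n_{t'})_+(s)\,ds=O(1)$.

If $Z_t>Z_{t'}$, then the sum of $s$ over the points with $n_{t'}(s)\le h<n_t(s)$ exceeds $d_{t'}-d_t$. This sum is compound Poisson with L\'evy density $(n_t-n_{t'})_+$. The exponential Markov inequality gives
$$
\Pb(Z_t>Z_{t'})=O\big(\exp\{-t^{\delta/2}/(3\log t)\}\big).\eqno(16)
$$

Fix a large $i_0$. Put $\Lambda(t)=0$ for $t<t_{i_0}$, and
$$
\theta(t)=t_i,\qquad\Lambda(t)=\inf_{i'\ge i}Z_{t_{i'}}\qquad\text{for }t_i\le t<t_{i+1},\ i\ge i_0.
$$
This is a leading process, and $d_\theta\le\Lambda(t)\le Z_\theta$. Summing (16) gives $\Pb(\Lambda(t)\ne Z_\theta)=O(\theta^{-m})$ for every $m$. So (12) follows from (15), and $\E\Lambda(t)\sim t$. Finally, $\sum_it_i^{-\delta}<\infty$, so almost surely $Z_{t_i}=d_{t_i}$ for all large $i$. Hence $\Lambda(t)/t\to1$ a.s. The lemma is proved.

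\smallskip

{\sc Theorem 3.} {\it Let $F$ satisfy the conditions of Theorem $1$. In each of the following cases, the stated bound holds for some $a(t)$, $b(t)$ and some leading process with $\Lambda(t)/t\to1$ a.s. and $\E\Lambda(t)\sim t$.

{\rm (i)} If $c>0$ and $\beta<1$, or if $0\le\tau<\min\{\beta,1\}$, then $\Delta(t)=O(t^{-k})$ for all $k$ simultaneously.

{\rm (ii)} If $-1<\tau<0$ and $k<\min\{\beta,1+\tau\}/|\tau|$ is given, then $\Delta(t)=O(t^{-k})$.

{\rm (iii)} If $\beta<\tau<1$ and $k<\beta(1+\tau)/(\tau-\beta)$ is given, then $\Delta(t)=O(t^{-k})$.}

\smallskip

{\sc Proof}. We first sum (3) by the Borel--Ritt device. Put
$$
\hat\varphi(z)=z-cz^{1+\beta}+\sum_jc_j'z^{1+\beta_j'}\big(1-\exp\{-\varepsilon_jz^{-1/3}\}\big),\qquad\varepsilon_j=\frac{2^{-j}}{1+|c_j'|}.
$$
For $|\arg z|<3\pi/2$, the factor in parentheses is at most $\varepsilon_j|z|^{-1/3}$ in absolute value. So $\hat\varphi$ is holomorphic there for $0<|z|<1$. In $|\arg z|\le\pi$, each such factor tends to $1$ faster than any power as $z\to0$. Hence $\hat\varphi$ has the asymptotic expansion (3), uniformly in $|\arg z|\le\pi$. In particular, for some $\beta'>\beta$,
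$$
\zeta_t(z):=t\hat\varphi(z/t)=z(1+\eta),\qquad\eta=-c(z/t)^\beta+O(|z/t|^{\beta'}).
$$
We apply Lemma 6 to
$$
G_t(z)=T_{B_t}(\zeta_t(z))-z,
$$
where $T_B$ is continued analytically. In every case, $\delta>0$ is chosen last and sufficiently small.

{\it The case $c>0$, $\beta<1$.} Take $B_t=0$, $\alpha=\beta$, $p=1+\beta$ and $r_t=e^{-\log^2t}$. Then
$$
G_t(z)=-ct^{-\beta}z^p\big(1+O(|z/t|^{\beta'-\beta})\big),
$$
so (11) holds with $C_0=c\sin\pi\beta$.

{\it The case $\tau=0$.} Take $\alpha=\frac12\min\{\beta,1\}$, $B_t=t^{-\alpha}$, $p=1$ and $r_t=e^{-\log^2t}$. On $D_t$ we have $|\log z|=O(\log^2t)$, and
$$
G_t(z)=-B_tz\log z+O\big(|z|(|\eta|+B_t^2\log^4t)\big).
$$
So (11) holds with $C_0=\pi$.

{\it The case $0<|\tau|<1$.} Take $B_t=t^{-\alpha}$ and $p=1+\tau$. Where $B_t|z|^\tau$ and $\eta$ are small, (4) gives
$$
G_t(z)=-\frac{B_t}\tau z^p\Big[1+O\Big(B_t|z|^\tau+\frac{|\eta|}{B_t|z|^\tau}\Big)\Big].
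$$
Thus (11) holds with $C_0=\tau^{-1}\sin\pi\tau>0$, provided that
$$
t^{-\alpha}|z|^\tau+t^{\alpha-\beta}|z|^{\beta-\tau}=O(t^{-\delta}),\qquad r_t\le|z|\le t^\delta.\eqno(17)
$$
Condition (17) includes the requirement $t^{-\alpha}r_t^{p-1}=O(t^{-\delta})$. With a small $\varepsilon>0$, choose
$$
\begin{array}{lll}
\alpha=\tau/2, & r_t=e^{-\log^2t}, & \text{if }0<\tau<\min\{\beta,1\};\vspace{1mm}\\
\alpha=\min\{\beta,p\}-\varepsilon,\quad & r_t=t^{-(\alpha-\varepsilon)/|\tau|}, & \text{if }-1<\tau<0;\vspace{1mm}\\
\alpha=\varepsilon, & r_t=t^{-(\beta-2\varepsilon)/(\tau-\beta)},\quad & \text{if }\beta<\tau<1.
\end{array}
$$
In each line, $0<\alpha<\min\{\beta,p\}$. So a term of (17) that increases with $|z|$ is $O(t^{-\delta})$ for small $\delta$. A term that decreases with $|z|$ equals $t^{-\varepsilon}$ at $|z|=r_t$. Hence (17) holds.

{\it The uniform distance.} Let $\Lambda$ and $\theta=\theta(t)$ be given by Lemma 6. Use the normalization with parameters $\theta$ and $B=B_\theta$, and write $r=r_\theta$. We compare the d.f.'s $\Pb(M(t)<x)$ and $H_\tau((x-a)/b)$. Put $u=\theta(1-F(x))$. Fix a large $m$, and let $\xi=\theta^{-\alpha+o(1)}r^p+\theta^{-m}$ be the error bound in (12). Note that $\xi=O(r+\theta^{-m})$.

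For $2r\le u\le\log^2\theta$, (3) gives $\theta w(x)=\zeta_\theta(u)(1+O(\theta^{-m}))$. For $0\le B<1$ we have $0\le vT_B'(v)\le T_B(v)$, so $\exp\{-T_B(v)\}$ is Lipschitz in $\log v$ with constant $1$. By (1), (4) and (12), the two d.f.'s differ by $O(\xi)$ in this range.

At $u=\log^2\theta$, both d.f.'s are $O(\xi)$. At $u=2r$, both are $1-O(r+\theta^{-m})$. By monotonicity, $\Delta(t)=O(r+\theta^{-m})$ for every $m$. This proves (i), and also (ii) when $\varepsilon$ is small.

In case (iii) we treat the range $u<2r$ more precisely. There
$$
T_B(\theta w(x))=u+O(\theta^{-\beta}u^{1+\beta}+Bu^{p})=u+O(r^p).
$$
So (12) gives $\Delta(t)=O(r^p+\theta^{-m})$. For small $\varepsilon$ and large $m$, this proves (iii). The theorem is proved.

\smallskip

For $\tau=1$ the index $p$ would equal $2$, and Lemma 6 does not apply. Here a subordinator suffices.

\smallskip

{\sc Theorem 4.} {\it Let $F$ satisfy the conditions of Theorem $1$ with $\tau=1$. Put $k=\beta_*$ if $\beta_*$ exists and $c_*\sin\pi\beta_*<0$. Otherwise let $k>0$ be arbitrary. Then $\Delta(t)=O(t^{-k})$ for some subordinator with $\E\Lambda(t)=t$ and some $a(t)$, $b(t)$.}

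\smallskip

{\sc Proof}. Fix an integer $m>1+k$, with $m>1+\beta_*$ if $\beta_*$ exists. Let $K\ge1$ and $v=K(1-F(x))$. By (3), for fixed $K$ and $v\to0$,
$$
\frac{Kw}{1+Kw}=\frac v{1+v}+\sum_\gamma\varepsilon_\gamma(K)v^\gamma+O(v^m).\eqno(18)
$$
Here $\gamma$ runs over a finite subset of $(1,m)$ independent of $K$, and $\varepsilon_\gamma(K)\to0$ as $K\to\infty$.

A non-integer power in (18) arises only from products that contain a non-integer power of (3). So its coefficient is $O(K^{-\beta_*})$. The first such term is $-c_*K^{-\beta_*}v^{1+\beta_*}$.

The function $v/(1+v)$ has L\'evy density $e^{-s}$. For non-integer $\gamma>1$ and $s_0>0$, the standard integral for $\Gamma(-\gamma)$ shows that
$$
-\frac1{\Gamma(-\gamma)}\int_{s_0}^\infty(1-e^{-vs})s^{-1-\gamma}ds-v^\gamma
$$
extends to an entire function of $v$ vanishing at zero. If $\beta_*$ exists and $c_*\sin\pi\beta_*>0$, put
$$
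g(s)=-{\bf 1}(s>s_0)\sum_{\gamma\notin\mathbb Z}\frac{\varepsilon_\gamma(K)}{\Gamma(-\gamma)}\,s^{-1-\gamma}.
$$
The coefficient of the most slowly decaying term is $c_*K^{-\beta_*}/\Gamma(-1-\beta_*)>0$. Hence $g\ge0$ for some $s_0$ independent of $K$. In all other cases, put $g=0$.

The function $\int(1-e^{-vs})(e^{-s}+g(s))\,ds$ now differs from (18) by a polynomial and a term $O(v^{1+k})$. The polynomial has no constant term, has degree less than $m$, and its coefficients tend to zero as $K\to\infty$. Remove it by adding a combination of $\chi_1,\ldots,\chi_m$ from Lemma 5. For a large fixed $K$, this combination is at most $e^{-2}$ in absolute value on $[1,2]$, so the density remains nonnegative.

Let $\psi_0$ be the resulting Laplace exponent, and put $\psi(u)=\psi_0(Ku)/K$. Then $\psi(1-F)=w/(1+Kw)+O(w^{1+k})$, and Lemma 2 applies. The theorem is proved.

\smallskip

{\sc Proof of Theorem 1}. Part (a) is Theorem 3(i).

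Part (b) follows from Lemma 3, Theorem 2(i)--(iii) and Theorem 3(ii),(iii). For $-1<\tau<0$ these give
$$
\kappa=\max\Big\{\beta,\frac{\min\{\beta,1+\tau\}}{|\tau|}\Big\},
$$
and the second entry exceeds $\beta$ exactly when $\tau>-1/(1+\beta)$.

Part (c) follows from Theorems 2(iv) and 4.

For (d), take the subordinator with $\psi(u)=u/(1+cu)$. By (3), $\psi(1-F)=w+O(w^{1+k})$ for some $k>1$, and Lemma 2 applies. The theorem is proved.

\smallskip

{\sc Example 1}. Let $1-F(x)=1/(1+x^\gamma)$ for $x\ge0$, where $\gamma>0$ and $\gamma\ne1$. After an affine change, $1-F=w/(1+w)$, so $\tau=1/\gamma$, $\beta=1$ and $c=-1$. For $\gamma<1$, every admissible process has $\liminf t\Delta(t)>0$. For $\gamma>1$, one admissible process has $\Delta(t)=O(t^{-k})$ for all $k$. In this family, the Poisson process is ideal exactly when the observations have infinite mean.

\smallskip

{\sc Example 2}. Let $1-F(x)=(1+x^\gamma)^{-n}$ for $x\ge0$, with $0<\gamma<1<n\gamma$. Here $\tau=1/(n\gamma)$, $\beta=1/n$ and $c=-n$. Hence
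$$
\kappa=\frac{n\gamma+1}{n(1-\gamma)}.
$$
For $\gamma=1/2$ and $n=4$, this gives $\beta=1/4$ and $\kappa=3/2$.

\smallskip

{\sc Example 3}. Let $F=H_\tau$ with $\tau\ne1$. A non-random sample size then gives no error at all. Here $\beta=1$ and $c=-1/2$, so the Poisson error is of order $1/t$. The best exponent is $1$ for $\tau\le-1/2$ and for $\tau>1$. It is $(1+\tau)/|\tau|$ for $-1/2<\tau<0$, and it is infinite for $0\le\tau<1$.

\smallskip

{\sc Remark 1}. The fact that the sample grows in time affects the answer, although $\Delta(t)$ involves only one-dimensional distributions. Let $-1<\tau<0$, and let $c<0$ or $\beta>1$. Allow arbitrary nonnegative random variables $\Lambda(t)$ with $\Lambda(t)/t\to1$ in probability. Relations (7) and (9) do not use monotonicity, and the restriction $\alpha<p$ is used only in Step 3 of Lemma 6. Using $Z_t$ itself, with $\alpha=\beta-\varepsilon$, therefore shows that the best exponent becomes $\beta/|\tau|$. This is strictly larger than $\kappa$ when $\beta>1+\tau$. For $F=H_{-1/2}$, the two exponents are $2$ and $1$.

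\smallskip

{\sc Remark 2}. For $\beta<1$, the exponent $\kappa$ cannot be improved by leaving the class of Cox processes. Let $N(t)$ be any nondecreasing counting process, independent of the observations, with $N(t)/t\to1$ in probability. Near $x^*$, formula (1) holds with $N(t)$ in place of $\Lambda(t)$ and $-\log F$ in place of $1-F$. For $\beta<1$ we have $-\log F=w+cw^{1+\beta}(1+o(1))$, and the proof of Theorem 2 then uses only these two terms of (2). So the same lower bounds hold.

\end{document}
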